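# Exact Scaling Exponents for the Expected Value of Individual Data Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Covert, Ji, Hashimoto and Zou (2024) proposed that the expected contribution of a data point to a dataset of size $k$ follows a power law in $k$. Their theorem for smooth convex M-estimators holds only in probability, and they left the order of the expectation open. We determine this expectation, with explicit coefficients, for losses that may be both non-convex and non-differentiable. When performance is measured by the population risk, the exponent is $2$ if the point's loss is smooth at the population optimum, and $3/2$ if it has a kink there. A metric that is not stationary at the optimum adds a term with exponent $1$. The results apply to logistic regression, support vector machines, quantile regression and identifiable two-layer ReLU networks. For losses with kinks we assume Cramér's condition on the gradient, and we show that the power law can fail without it.

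## 1 Introduction

How much does one more example help a model that has already seen $k$ others? Let $\hat\theta_{\mathcal D}$ minimize a training loss over a dataset $\mathcal D$, and let $\mathcal L$ measure performance. The marginal contribution of a point $z$, and its mean over random datasets of size $k$, are

$$
\Delta(z,\mathcal D)=\mathcal L(\hat\theta_{\mathcal D})-\mathcal L(\hat\theta_{\mathcal D\cup\{z\}}),\qquad \psi_k(z)=\mathbb E\,\Delta(z,\mathcal D).
$$

Covert et al. (2024) found empirically that $\psi_k(z)\approx c(z)k^{-\alpha(z)}$. Their main theoretical result (Theorem A.2) concerns convex, twice differentiable losses. Its principal case is $\nabla\mathcal L(\theta^*)=0$, where $\theta^*$ is the population optimum. There it expresses $\Delta$ as a random term of order $k^{-3/2}$ plus $O_P(k^{-2})$. As they point out, this does not identify even the order of $\psi_k(z)$. The theorem also excludes hinge losses and ReLU networks, which account for two of their three experimental model classes.

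We compute the asymptotics of $\psi_k(z)$ itself, without convexity and in the presence of kinks. Kinks are the main difficulty. The linear approximation to a non-smooth estimator has an error of order $k^{-3/4}$. This changes the risk by order $k^{-5/4}$, far more than the $k^{-2}$ effect to be measured.

**Our contributions.** (1) We prove an expansion of $\psi_k(z)$ with explicit $k^{-1}$ and $k^{-2}$ terms, uniformly over performance metrics (Theorem 2.4). (2) We find a layer of width $k^{-1/2}$ around the kinks in which the exponent is $3/2$, and we compute its profile (Theorem 2.5). Different points of a single learning problem therefore have provably different exponents. (3) We verify the assumptions for standard non-smooth models, and give a lattice example in which no power law holds (Section 3).

**Related work.** Expected marginal contributions underlie Data Shapley (Ghorbani and Zou, 2019). Explicit calculations exist for particular estimators, including the sample mean and least squares (Ghorbani et al., 2020; Kwon et al., 2021). Tamine et al. (2026) obtain the first-order term for utilities that are smooth functions of a kernel mean embedding. Richardson et al. (2019) and Mao and Liu (2026) use second-order approximations to compute data values for smooth losses on a given dataset. Cui (2026) finds the limiting distribution of leave-one-out influences for convex estimators with Gaussian design, in a different regime where the dimension is proportional to $k$.

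For smooth losses our proof is a stochastic Taylor expansion of the classical kind (Bhattacharya and Ghosh, 1978; Rilstone et al., 1996). For non-smooth losses, linear representations go back to Bahadur (1966) and Kiefer (1967); see Koo et al. (2008) for SVMs. The closest higher-order results we know are those of Portnoy (2012) and Franguridi et al. (2020) for quantile estimators. The latter also use approximate Hölder continuity of the empirical gradient, and they discuss the rounding effect behind our counterexample. These works study the distribution and the order-$k^{-1}$ bias of an estimator, whereas we need a difference of risks to precision $o(k^{-2})$.

Our non-smooth argument uses the envelope of Moreau (1965), leave-one-out expansions in the style of Stein (1972), and the dyadic summation familiar from Bernstein's inverse theorem in approximation theory.

## 2 Individualized scaling laws in expectation

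Let $\mathcal D=\{Z_1,\dots,Z_k\}$ consist of i.i.d. copies of $Z$, and let $\Theta\subset\mathbb R^d$ be compact. The estimator $\hat\theta_{\mathcal D}$ is any measurable global minimizer of $\sum_i\ell(\theta;Z_i)$ over $\Theta$. Write $R(\theta)=\mathbb E\,\ell(\theta;Z)$. Throughout, $R$ has a unique minimizer $\theta^*$ on $\Theta$, and $U\subset\Theta$ is an open ball centered at $\theta^*$. The metric $\mathcal L$ is bounded on $\Theta$ and has four bounded continuous derivatives on $U$.

**Assumption 2.1 (thin kinks).** Each $\ell(\cdot;z)$ is $M(z)$-Lipschitz on $\Theta$. Outside a relatively closed null set $\mathcal K(z)\subset U$, it is $C^3$ on $U$, with second and third derivatives bounded by $M(z)$. All moments of $M(Z)$ are finite, and

$$
\mathbb P\{\operatorname{dist}(\theta,\mathcal K(Z))\le\rho\}\le C\rho\qquad(\theta\in U,\ \rho>0).
$$

**Assumption 2.2 (regular optimum).** On $U$, the risk $R$ is $C^4$ and $\Sigma(\theta)=\operatorname{Cov}\nabla\ell(\theta;Z)$ is $C^2$. The Hessian $V(\theta)=\nabla^2R(\theta)$ is positive definite at $\theta^*$.

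**Assumption 2.3.** One of the following holds:

- (a) $\mathcal K(z)=\emptyset$ for all $z$.
- (b) (Cramér's condition.) For some $\xi_0$, $\ \sup_{\theta\in U,\,|\xi|\ge\xi_0}\big|\mathbb E\,e^{i\xi^\top\nabla\ell(\theta;Z)}\big|<1$.

Near $\theta^*$, define

$$
\Omega(\theta)=V(\theta)^{-1}\Sigma(\theta)V(\theta)^{-1},\qquad \nu_{\mathcal L}(\theta)=\operatorname{tr}\big(\nabla^2\mathcal L(\theta)\,\Omega(\theta)\big).
$$

Thus $\nu_R(\theta)=\operatorname{tr}(V(\theta)^{-1}\Sigma(\theta))$ is the effective dimension in Takeuchi's information criterion. Without arguments, $V,\Sigma,\Omega$ denote values at $\theta^*$. Put

$$
a=\nabla\mathcal L(\theta^*),\qquad A=\nabla^2\mathcal L(\theta^*),\qquad F=1+\sqrt k\,|a|.
$$

### 2.1 Points away from the kinks

**Theorem 2.4.** *Suppose Assumptions 2.1–2.3 hold and $\theta^*\notin\mathcal K(z)$. Let $g=\nabla\ell(\theta^*;z)$ and $H=\nabla^2\ell(\theta^*;z)$. Then*

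$$
\psi_k(z)=\frac{a^\top V^{-1}g}{k}+\frac{c(z)}{k^2}+O\big(Fk^{-2-1/25}\big),
$$

*where*

$$
c(z)=\operatorname{tr}(AV^{-1}H\Omega)+\tfrac12\,g^\top V^{-1}\Big[\nabla\nu_{\mathcal L}(\theta^*)+AV^{-1}\big(\nabla\nu_R(\theta^*)-g\big)\Big].\tag{1}
$$

*Under Assumption 2.3(a), the error is $O(Fk^{-5/2+\varepsilon})$ for every $\varepsilon>0$. The constants depend on $\mathcal L$ only through bounds on $\sup_\Theta|\mathcal L|$ and $\|\mathcal L\|_{C^4(U)}$.*

The proof is in Appendix A.4. For $\mathcal L=R$, the theorem says that

$$
k^2\psi_k(z)\longrightarrow c(z)=\operatorname{tr}(H\Omega)-\tfrac12g^\top V^{-1}g+g^\top V^{-1}\nabla\nu_R(\theta^*).\tag{2}
$$

So the random $k^{-3/2}$ term of Covert et al. leaves no contribution of that order in expectation. In (2), the first term is the variance removed by the point's curvature. The second is the cost of the shift that the point causes. The third rewards a shift toward lower effective dimension. Under Assumption 2.3(a) we have $\mathbb E\,c(Z)=\nu_R(\theta^*)/2$, so if $\Sigma\ne0$ the exponent is exactly $2$ on a set of positive probability.

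The uniformity in $\mathcal L$ matters when $\mathcal L$ averages a smooth loss over a finite validation set, so that $a$ is small but nonzero. The error is then $o(|a|k^{-1}+k^{-2})$ however small $a$ is. When the two coefficients have the same sign, the local exponent of the two-term approximation lies between $1$ and $2$.

### 2.2 Points near the kinks

**Theorem 2.5.** *Suppose Assumptions 2.1, 2.2 and 2.3(b) hold, and let $G\sim\mathcal N(0,\Omega)$. Uniformly over points $z$ with $M(z)$ bounded and $\mathcal K(z)$ contained in a bounded number of hyperplanes,*

$$
\psi_k(z)=\frac1k\,\mathbb E\Big[\Big(a+\frac{AG}{\sqrt k}\Big)^{\!\top}V^{-1}\,\nabla\ell\Big(\theta^*+\frac G{\sqrt k};z\Big)\Big]+O\big(Fk^{-3/2-1/13}\big).
$$

*Here $\nabla\ell$ is set to zero on $\mathcal K(z)$ and outside $U$. In particular, for $\mathcal L=R$ and any fixed such $z$,*

$$
k^{3/2}\psi_k(z)\longrightarrow\mathbb E\,\ell_z'(G),\tag{3}
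$$

*where $\ell'_z$ is the one-sided directional derivative of $\ell(\cdot;z)$ at $\theta^*$. The limit is strictly positive if $\ell(\cdot;z)$ is convex and not differentiable at $\theta^*$.*

The proof is in Appendix A.5.

## 3 Examples

### 3.1 Application to smooth models

For least squares with Gaussian inputs of covariance $\Sigma_x$ and independent Gaussian noise of variance $\sigma^2$, we have $\nabla\nu_R(\theta^*)=0$. For a point with residual $\epsilon$, formula (2) gives

$$
c(z)=(2\sigma^2-\epsilon^2)\,x^\top\Sigma_x^{-1}x.
$$

This matches the coefficient that Covert et al. obtain conditionally on the design in their Theorem A.1.

For well-specified logistic regression with nondegenerate inputs having all moments, let $\sigma$ be the sigmoid and $p=\sigma(x^\top\theta^*)$. Here $\Sigma=V$ and the derivative of $\Sigma(\theta)$ vanishes at $\theta^*$, so

$$
c(z)=\Big(p(1-p)-\tfrac12(p-y)^2\Big)x^\top V^{-1}x-(p-y)\,x^\top V^{-1}\,\mathbb E\big[\sigma''(X^\top\theta^*)(X^\top V^{-1}X)X\big].
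$$

### 3.2 Application to models with kinks

Call the data *smooth* if $(x,y)$ has a positive Schwartz density (for regression), or if each of two classes has one (for classification). Finite nondegenerate Gaussian mixtures are examples. Let $\rho_q(u)=u(q-\mathbf 1\{u<0\})$ for $0<q<1$.

**Proposition 3.1.** *For smooth data and a sufficiently small $U$, Assumptions 2.1, 2.2 and 2.3(b) hold in the following models. In each, $\mathcal K(z)$ lies in a fixed number of hyperplanes.*

1. *The SVM loss $(1-yx^\top\theta)_++\frac\lambda2|\theta|^2$, with $\lambda>0$, $\mathbb E[yx]\ne0$, and $\Theta$ a large ball.*
2. *The quantile regression loss $\rho_q(y-x^\top\theta)$, with $\Theta$ a large ball.*
3. *The squared or logistic loss, with optional weight decay, of a network*
$$
n_\theta(x)=b_0+\sum_{j=1}^Js_j(w_j^\top x+b_j)_+
$$
*with $J\ge2$ and fixed signs $s_j$. Here we require that $R$ have a unique minimizer on $\Theta$, which is interior and nondegenerate and has linearly independent $w_1^*,\dots,w_J^*$.*

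The proof is in Appendix A.6.

For the SVM with $\mathcal L=R$, let $s^2=x^\top\Omega x$. Evaluating the Gaussian integral in Theorem 2.5 gives, uniformly over bounded $x\ne0$,

$$
\psi_k(z)=\frac{s}{\sqrt{2\pi}\,k^{3/2}}\exp\Big(-\frac{k(1-yx^\top\theta^*)^2}{2s^2}\Big)+O\big(k^{-3/2-1/13}\big).
$$

Points on the population margin have exponent exactly $3/2$. Every other fixed point obeys (2).

For median regression with independent symmetric noise, $\nu_R$ is even about $\theta^*$. Off the regression hyperplane, (2) therefore gives $c(z)=-\frac18x^\top V^{-1}x$. Thus *almost every fixed point eventually has negative expected value*. The benefit of more data comes from the shrinking layer around the hyperplane.

### 3.3 Failure of the scaling law for lattice gradients

**Proposition 3.2.** *Let $Z$ be uniform on $\Theta=[0,1]$, let $\ell(\theta;z)=\rho_q(z-\theta)$ with irrational $q<1/2$, and let $\mathcal L=R$. Assumptions 2.1 and 2.2 hold. With $s_k=\lceil kq\rceil-kq$,*

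$$
\psi_k(1)=-\frac{1-2q+s_k}{(k+1)(k+2)}\,\mathbf 1\{s_k<q\}.
$$

The sequence $s_k$ is dense in $[0,1]$. Hence $k^2\psi_k(1)$ is zero infinitely often and bounded away from zero infinitely often, so Assumption 2.3 cannot be dropped. The proof is in Appendix A.7.

## 4 Discussion

At a nondegenerate optimum, the individualized scaling law holds in expectation without convexity or differentiability of the loss. Its exponent depends on whether the metric is stationary at the optimum and on whether the point's loss has a kink there.

The results have several limits:

- The dimension is fixed, so we do not claim to explain the exponents fitted by Covert et al. at small $k$.
- Our assumptions are not a subset of theirs. To control expectations we use a compact parameter set, moment bounds, and more smoothness away from the kinks.
- An intercept in a piecewise linear loss gives the gradient a lattice coordinate, which Assumption 2.3 excludes.
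- Proposition 3.1 does not cover a regression function that itself has kinks.
- If a leading coefficient vanishes, we obtain only an upper bound. The error exponents $1/25$ and $1/13$ have not been optimized.

## A Proofs of the scaling laws

We write the rescaled estimator as a rough random function of the normalized gradient sum $Y$ (Appendix A.1). Cramér's condition allows this function to be smoothed without appreciably changing its expectation (Appendix A.2). After smoothing, the effects of the kinks combine into the smooth function $\Sigma(\theta)$ (Appendix A.3).

### A.1 Normalization and preliminary lemmas

Both theorems are invariant under affine reparametrization, so take $\theta^*=0$ and $V=I$. We shrink $U$ when convenient. In particular, we assume that its diameter is at most $1$ and that $R(\theta)-R(0)\ge|\theta|^2/4$ on it. Until Appendix A.6, the letters $x,y$ denote vectors in $\mathbb R^d$.

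Let $T=\nabla^3R(0)$ and $A_3=\nabla^3\mathcal L(0)$, with brackets denoting contraction. Let $\dot\Sigma[x]$ be the derivative of $\Sigma(\cdot)$ at $0$ in direction $x$. Differentiating $\nu_{\mathcal L}$ and $\nu_R$ shows that (1) equals $c_1+c_2$, where

$$
\begin{aligned}
c_1&=\operatorname{tr}(AH\Sigma)-\tfrac12g^\top Ag+\tfrac12\operatorname{tr}(A_3[g]\Sigma),\\
c_2&=-\operatorname{tr}(T[g]A\Sigma)-\tfrac12\operatorname{tr}(T[Ag]\Sigma)+\tfrac12\operatorname{tr}\dot\Sigma[Ag]+\tfrac12\operatorname{tr}(A\dot\Sigma[g]).
\end{aligned}
$$

**Conventions.** Fix a small $\varepsilon>0$, put $\Lambda=k^\varepsilon$, and let $k$ be large. Both $X\lesssim b$ and $X=\tilde O(b)$ mean $|X|\le C\Lambda^{C'}b$, where $C'$ depends only on $d$. A quantity is *negligible* if it is $O(k^{-n})$ for every $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The variables whose expectations we compute have second moments bounded by a power of $k$. Indicators of such events can therefore be inserted or removed at negligible cost.

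Define

$$
\dot\ell_\theta=\nabla\ell(\theta;\cdot),\qquad r_\theta=\ell(\theta;\cdot)-\ell(0;\cdot)-\theta^\top\dot\ell_0,\qquad \mathbb G_k\varphi=k^{-1/2}\sum_i\big(\varphi(Z_i)-\mathbb E\varphi\big).
$$

Dominated convergence gives $\mathbb E\dot\ell_\theta=\nabla R(\theta)$. On $B=\{|t|\le10\Lambda\}$, set

$$
Y=-\mathbb G_k\dot\ell_0,\qquad N(t)=\sum_ir_{t/\sqrt k}(Z_i)-\tfrac12|t|^2,\qquad N^+(t)=N(t)+\ell(t/\sqrt k;z).
$$

In the variable $t=\sqrt k\theta$, the training objective is $\frac12|t-Y|^2+N(t)$ up to a constant. Adding $z$ replaces $N$ by $N^+$.

Call a function $N$ on $B$ *regular* if it is $\Lambda^3k^{-1/4}$-Lipschitz and, for $s,t$ outside a null set,

$$
|\nabla N(t)-\nabla N(s)|\le\Lambda^3\big(k^{-1/4}|t-s|^{1/2}+k^{-1/2}\big).\tag{4}
$$

**Lemma A.1.** *W.o.p., the vectors $Y$, $\sqrt k\hat\theta_{\mathcal D}$ and $\sqrt k\hat\theta_{\mathcal D\cup\{z\}}$ have norm at most $\Lambda$, and $N+E$ is regular for every $O(\Lambda^2k^{-1/2})$-Lipschitz function $E$. In particular, $N$ and $N^+$ are regular.*

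*Proof.* If $|\theta-\theta'|\le\rho$ and neither point is a kink, then

$$
|\dot\ell_\theta-\dot\ell_{\theta'}|\le\omega_{\theta,\rho}:=M\big(\rho+2\cdot\mathbf 1\{\operatorname{dist}(\theta,\mathcal K)\le\rho\}\big).
$$

Truncating $M$ at a small power of $k$ gives

$$
\mathbb E[M^j\omega_{\theta,\rho}^p]\le C_{j,p,\gamma}\,k^\gamma\rho\qquad(k^{-1}\le\rho\le1,\ j\ge0,\ p\ge1,\ \gamma>0).\tag{5}
$$

The inequality of Rosenthal (1970) states that, for $p\ge2$,

$$
\mathbb E|\mathbb G_k\varphi|^p\le C_p\big\{(\mathbb E|\varphi|^2)^{p/2}+k^{1-p/2}\,\mathbb E|\varphi|^p\big\}.
$$

Thus $\|\mathbb G_k\varphi\|_{L^p}\le Ck^\gamma\rho^{1/2}$ whenever $|\varphi|\le\omega_{\theta,\rho}$. Apply this, Markov's inequality and a union bound to $\dot\ell_\theta-\dot\ell_{\theta'}$ and $\omega_{\theta,1/k}$, for $\theta,\theta'$ in a $1/k$-net of $U$. Moving to a nearest net point $\theta$ costs at most $|\mathbb G_k\omega_{\theta,1/k}|+2\sqrt k\,\mathbb E\omega_{\theta,1/k}$. Hence w.o.p., for all $\theta,\theta'\in U$ off the sample's kinks,

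$$
|\mathbb G_k(\dot\ell_\theta-\dot\ell_{\theta'})|\le\Lambda^{1/2}\big(|\theta-\theta'|^{1/2}+k^{-1/2}\big),\qquad|Y|\le\Lambda^{1/2}.\tag{6}
$$

Regularity follows from (6) and

$$
\nabla N(t)=\mathbb G_k(\dot\ell_{t/\sqrt k}-\dot\ell_0)+O(\Lambda^2k^{-1/2}).\tag{7}
$$

A net argument on $\Theta$, using the Lipschitz bound, gives $\sup_\theta|\mathbb G_k(\ell(\theta;\cdot)-\ell(0;\cdot))|\le k^{1/4}$ w.o.p. By compactness and uniqueness of $\theta^*$, both estimators then lie in $U$. By (6), the centered training objective is $C(k\Lambda)^{1/2}$-Lipschitz on $U$. Comparing either estimator $\hat\theta$ with $0$ gives

$$
k|\hat\theta|^2/4\le\big(C(k\Lambda)^{1/2}+M(z)\big)|\hat\theta|,
$$

so $\sqrt k|\hat\theta|\le\Lambda$. ∎

For $y\in\mathbb R^d$, let

$$
\mu(y)=\min_{t\in B}\big\{\tfrac12|t-y|^2+N(t)\big\}.
$$

Let $\tau(y)$ be a measurable choice of minimizer, and put $\delta(y)=\tau(y)-y$. The next lemma is deterministic and uses no convexity of $N$.

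**Lemma A.2.** *Let $N$ be regular and $|y|,|y'|\le6\Lambda$.*

1. *We have $|\delta(y)|\le2\Lambda^3k^{-1/4}$ and $|\delta(y)-\delta(y')|\lesssim k^{-1/4}|y-y'|^{1/2}+k^{-1/2}$. Adding an $\tilde O(k^{-1/2})$-Lipschitz function to $N$ moves $\tau(y)$ by $\tilde O(k^{-1/2})$.*
2. *The function $\mu$ is locally Lipschitz, and for almost every such $y$,*
$$
\delta=-\nabla\mu=-\nabla N+\tilde O(k^{-3/8}),\qquad\mu=N-\tfrac12|\nabla N|^2+\tilde O(k^{-5/8}).
$$
3. *For $0<\eta\le k^{-1/2}$ there is a function $S_\eta\ge0$, determined by $\tau$, with the following properties. If $t$ minimizes $\frac12|\cdot-y|^2+N+E$ over $B$, and $|E(t)-E(\tau(y))|\le\eta|t-\tau(y)|$, then $|t-\tau(y)|\le S_\eta(y)$. Moreover,*
$$
\int_{|x-y|\le\rho}S_\eta(x)\,dx\lesssim\eta\rho^d\qquad(|y|\le5\Lambda,\ k^{-1/2}\le\rho\le1).
$$

*Proof.* (1) Comparison with $t=y$ bounds $\delta(y)$, so $\tau(y)$ is interior to $B$. Take $s$ outside the null set in (4). Near $\tau(y)$, the function $N(t)-\nabla N(s)^\top t$ has Lipschitz constant $\lesssim k^{-1/4}|\tau(y)-s|^{1/2}+k^{-1/2}$. The rest of the objective is smooth, and its gradient at a minimizer cannot exceed this constant. Therefore

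$$
|\delta(y)+\nabla N(s)|\lesssim k^{-1/4}|\tau(y)-s|^{1/2}+k^{-1/2}.\tag{8}
$$

Apply (8) at $y$ and $y'$, and let $s\to\tau(y)$. This gives

$$
|\delta(y)-\delta(y')|\lesssim k^{-1/4}\big(|y-y'|+|\delta(y)-\delta(y')|\big)^{1/2}+k^{-1/2},
$$

which implies the increment bound. The minimizer after an $\tilde O(k^{-1/2})$-Lipschitz perturbation also satisfies (8), so the same argument proves the last claim.

(2) The function

$$
u(y)=\tfrac12|y|^2-\mu(y)=\max_{t\in B}\big\{y^\top t-\tfrac12|t|^2-N(t)\big\}
$$

is convex, and $\tau(y)$ is a subgradient. Hence $\mu$ is locally Lipschitz and $\delta=-\nabla\mu$ almost everywhere. Taking $s=y$ in (8) gives the first estimate. By (4), $N(\tau(y))=N(y)+\nabla N(y)^\top\delta(y)+\tilde O(k^{-5/8})$. Adding $\frac12|\delta(y)|^2$ gives the second.

(3) Put $b=2\sqrt d\,\eta$ and

$$
S_\eta(y)=2\sqrt d\,\sum_{j=1}^d\big(\tau_j(y+be_j)-\tau_j(y-be_j)\big).
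$$

Each summand is nonnegative because subgradients are monotone. The convex function $\tilde u(x)=u(y+x)-u(y)-\tau(y)^\top x$ is at most $\eta S_\eta(y)$ at the points $\pm be_j$. The same bound holds on their convex hull, which contains the ball $|x|\le2\eta$.

By hypothesis, $t$ attains the maximum defining $u(y)$ to within $\eta|t-\tau(y)|$. Thus

$$
\tilde u(x)\ge x^\top(t-\tau(y))-\eta|t-\tau(y)|.
$$

Choosing $x$ of length $2\eta$ in the direction of $t-\tau(y)$ gives $|t-\tau(y)|\le S_\eta(y)$.

Finally, integrate the $j$th summand along a segment of length $2\rho$ in direction $e_j$. The integral telescopes to at most $2b$ times the oscillation of $\tau_j$ on the segment extended by $b$ at each end. By part 1, this is $\lesssim\eta\rho$. Integrating over the other coordinates finishes the proof. ∎

Define $\tau^+$ from $N^+$ in the same way. On the event of Lemma A.1, choose the minimizers so that $\tau(Y)$ and $\tau^+(Y)$ are the two rescaled estimators. They are $\tilde O(k^{-1/2})$ apart by Lemma A.2(1). Let

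$$
f(t)=\sqrt k\,a^\top t+\tfrac12t^\top At+\tfrac1{6\sqrt k}A_3[t,t,t].
$$

On $B$ we have $|f|+|\nabla f|\lesssim F$, and $k\mathcal L(t/\sqrt k)-f(t)$ is $\tilde O(k^{-1})$-Lipschitz. Define

$$
\Psi(v)=\mathbb Ef(\tau(Y+v)),\qquad\Psi^+(v)=\mathbb Ef(\tau^+(Y+v)).
$$

Then

$$
k\psi_k(z)=\Psi(0)-\Psi^+(0)+\tilde O(k^{-3/2}).\tag{9}
$$

### A.2 Smoothing by a block of the sample

Fix an even real Schwartz function $\kappa$ whose Fourier transform equals $1$ for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. Put $\kappa_h(x)=h^{-d}\kappa(x/h)$. Convolution with $\kappa_h$ fixes polynomials, and $\kappa_h*\kappa_{2h}=\kappa_{2h}$.

Let $h_0=k^{-1/3}$. Choose $h_1\in[k^{-1/24},2k^{-1/24})$ so that $h_1/h_0$ is a power of two. For $h_0\le h\le h_1$, the tails of $\kappa_h$ and of its derivatives beyond $|x|=\Lambda h$ are negligible, even against polynomial weights.

**Lemma A.3.** *Under Assumption 2.3(b), uniformly for $h_0\le h\le h_1$ and $|v|\le1$,*

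$$
|\Psi(v)-\kappa_h*\Psi(v)|\lesssim Fk^{-1/2}h\,(h+k^{-1/4}).
$$

*The same holds for $\Psi^+$.*

*Proof.* We show that a block of about $kh^2$ points without kinks acts as a random linear perturbation with a smooth law.

*The block.* Let $\mathcal S$ be the set of data points with no kink in $U$. By Assumption 2.1, shrinking $U$ makes $\mathbb P(\mathcal S)$ as close to $1$ as we wish. We may therefore assume that $\mathbb P(\mathcal S)\ge3/4$ and that Cramér's condition holds conditionally on $\mathcal S$. Every characteristic function satisfies $1-|\varphi(2\xi)|^2\le4(1-|\varphi(\xi)|^2)$. Iterating this gives $c_0>0$ with

$$
\big|\mathbb E[e^{i\xi^\top\dot\ell_\theta}\mid\mathcal S]\big|\le e^{-c_0\min(|\xi|^2,1)}\qquad(\theta\in U,\ \xi\in\mathbb R^d).\tag{10}
$$

Let $m=\lceil\Lambda^2kh^2\rceil\le k$ and $\mathcal I=\{i\le m:Z_i\in\mathcal S\}$. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal I$ and the points outside $\mathcal I$. Given $\mathcal G$, the points in $\mathcal I$ are i.i.d. with the law of $Z$ conditioned on $\mathcal S$. Set

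$$
W(t)=\sum_{i\in\mathcal I}\Big(\ell(t/\sqrt k;Z_i)-\mathbb E[\ell(t/\sqrt k;Z)\mid\mathcal S]\Big).
$$

The summands have Lipschitz Hessians. Rosenthal's inequality and a net give, w.o.p. on $B$,

$$
|\nabla W|\lesssim h,\qquad\|\nabla^2W\|\lesssim hk^{-1/2}.\tag{11}
$$

Define

$$
Y^\circ=Y+\nabla W(0),\qquad N^\circ(t)=N(t)-W(t)+W(0)+\nabla W(0)^\top t.
$$

Both are $\mathcal G$-measurable, because the losses in the block have been replaced by their conditional means. Let $\tau^\circ$ be a $\mathcal G$-measurable minimizer map for $N^\circ$. We work on the $\mathcal G$-measurable event where $N^\circ$ is regular, $|Y^\circ|\le2\Lambda$ and $|\mathcal I|\ge m/2$. It holds w.o.p., and we omit its indicator.

*The random perturbation.* Put $y=Y^\circ+v$ and $X=-\nabla W(y)+k^{-2}G_0$, where $G_0$ is an independent standard Gaussian vector. Let $p$ be the conditional density of $X$ given $\mathcal G$. Since $y$ is $\mathcal G$-measurable, (10) gives

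$$
|\hat p(\xi)|\le\exp\big(-c_0\Lambda^2/2-k^{-4}|\xi|^2/2\big)\qquad(|\xi|\ge1/h).
$$

By Fourier inversion, $\|p\|_\infty\le Ch^{-d}$ and $\|p-\kappa_h*p\|_\infty$ is negligible. Also $|X|\lesssim h$ w.o.p., so $p$ and $|\kappa_h*p|$ have negligible expected mass outside the unit ball. Hence $\mathbb E\|p-\kappa_h*p\|_{L^1}$ is negligible.

*Comparison of minimizers.* For $|x|\le\Lambda h$, up to a constant in $t$,

$$
\tfrac12|t-Y-v-x|^2+N(t)=\tfrac12|t-y-x-X|^2+N^\circ(t)+E(t),
$$

where $E(t)=W(t)+X^\top t$. W.o.p., both $\tau(Y+v+x)$ and $\tau^\circ(y+x+X)$ lie within $\tilde O(h+k^{-1/4})$ of $y$. On that ball,

$$
\nabla E(t)=\nabla W(t)-\nabla W(y)+k^{-2}G_0.
$$

By (11), this is bounded w.o.p. by a deterministic $\eta\lesssim k^{-1/2}h(h+k^{-1/4})$.

Lemma A.2(3), applied to $N^\circ$, bounds the distance between the two minimizers by $S^\circ_\eta(y+x+X)$. On the event $|X|\lesssim h$, the conditional expectation of this bound is $\lesssim\|p\|_\infty\,\eta h^d\lesssim\eta$. Consequently,

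$$
\Psi(v+x)=\mathbb E\int p(x')f(\tau^\circ(y+x+x'))\,dx'+\tilde O(F\eta).
$$

Integrating against $\kappa_h(x)$ replaces $p$ by $\kappa_h*p$, up to negligible tails. Comparison with $x=0$ proves the lemma. The proof for $\Psi^+$ is identical, with $N^+$ in place of $N$. ∎

### A.3 The smoothed remainder

Let $\phi=f\circ\tau-f$ and $\Phi(v)=\mathbb E\,\phi(Y+v)$. Write $\partial_g$ for the derivative in direction $g$.

**Lemma A.4.** $\ \partial_g(\kappa_{h_1}*\Phi)(0)=k^{-1/2}c_2+\tilde O(Fk^{-13/24})$.

*Proof.* Write $h=h_1$. Take a smooth cutoff $\chi$ with bounded derivatives, equal to $1$ for $|y|\le2\Lambda$ and to $0$ for $|y|\ge3\Lambda$. Up to a negligible error, the left side is $\mathbb E\int\zeta\phi\,dy$, where

$$
\zeta(y,Y)=-\chi(y)\,(\partial_g\kappa_h)(y-Y).
$$

Below, $\theta=y/\sqrt k$ and $n(y)=\mathbb G_k(\dot\ell_\theta-\dot\ell_0)$.

*Passing to the envelope.* By Lemma A.2(2) and (7), w.o.p. and almost everywhere on the support of $\chi$,

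$$
\phi=-\nabla f^\top\nabla\mu+\tfrac12n^\top\nabla^2f\,n+\tilde O(k^{-5/8}),\qquad\mu=N-\tfrac12|n|^2+\tilde O(k^{-5/8}).
$$

Integrate by parts first, and then substitute the expansion of $\mu$:

$$
\mathbb E\int\zeta\phi=\mathbb E\int\Big\{\operatorname{div}(\zeta\nabla f)\big(N-\tfrac12|n|^2\big)+\tfrac12\zeta\,n^\top\nabla^2f\,n\Big\}+\tilde O(Fh^{-2}k^{-5/8}).\tag{12}
$$

The error is $\tilde O(Fk^{-13/24})$.

*Leave-one-out expansions.* Let $\varrho(y,Y)$ be $\operatorname{div}(\zeta\nabla f)$ or an entry of $\zeta\nabla^2f$. Its $Y$-derivatives of order at most two have $L^1(dy)$ norm $\lesssim Fh^{-4}$, uniformly in $Y$. Define

$$
\beta(y)=\sqrt k\,\mathbb E[r_\theta\dot\ell_0],\qquad\Gamma(y)=\operatorname{Cov}(\dot\ell_\theta-\dot\ell_0).
$$

We claim that, with errors of $L^1(dy)$ norm $\lesssim Fh^{-4}/k\le Fk^{-5/6}$,

$$
\mathbb E[\varrho N]\approx\mathbb E\varrho\,\mathbb EN-\beta^\top\mathbb E\nabla_Y\varrho,\qquad\mathbb E[\varrho\,nn^\top]\approx\Gamma\,\mathbb E\varrho.\tag{13}
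$$

To prove this, let $\omega=\omega_{0,3\Lambda/\sqrt k}$. On the support of $\chi$,

$$
|\dot\ell_\theta-\dot\ell_0|\le\omega,\qquad|r_\theta|\lesssim k^{-1/2}\omega,\qquad\mathbb E[M^j\omega]\lesssim k^{-1/2},
$$

the last by (5). These envelopes do not depend on $y$. Taylor remainders in integral form can therefore be integrated over $y$ first. We suppress the resulting factor $Fh^{-4}$.

For the first formula,

$$
\mathbb E[\varrho\,(N-\mathbb EN)]=k\,\mathbb E[\varrho\,(r_\theta(Z_1)-\mathbb Er_\theta)].
$$

Expand $\varrho$ around $Y^{(1)}=Y+k^{-1/2}\dot\ell_0(Z_1)$, which is independent of $Z_1$. The constant term contributes zero. The linear term contributes $-\beta^\top\mathbb E\nabla_Y\varrho(y,Y^{(1)})$, and the remainder contributes $\tilde O(1/k)$. Since $|\beta|\lesssim k^{-1/2}$, replacing $Y^{(1)}$ by $Y$ costs another $\tilde O(1/k)$.

For the second formula, write $n=k^{-1/2}\sum_iX_i$ with centered i.i.d. summands. Then

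$$
\mathbb E[\varrho\,nn^\top]=\mathbb E[\varrho X_1X_1^\top]+(k-1)\,\mathbb E[\varrho X_1X_2^\top].
$$

Replacing $Y$ by $Y^{(1)}$ shows that the first term is $\Gamma\,\mathbb E\varrho+\tilde O(1/k)$. In the second term, centering lets us replace $\varrho$ by its mixed second difference under deletion of $Z_1$ and $Z_2$ from $Y$. This difference is $\lesssim M(Z_1)M(Z_2)/k$, so the term is $\tilde O(1/k)$. This proves (13).

*Combining the kink terms.* Let $\bar\zeta=\mathbb E\zeta$. The function $\mathbb E\,\partial_{Y_j}\zeta+\partial_j\bar\zeta$ and its gradient are negligible, because derivatives of $\chi$ are supported at distance at least $\Lambda$ from $Y$ w.o.p. The function $\beta$ is Lipschitz, with

$$
\partial_i\beta_j=\Pi_{ij},\qquad\Pi=\mathbb E[(\dot\ell_\theta-\dot\ell_0)\dot\ell_0^\top].
$$

Use the identity $\operatorname{div}(\partial_j\bar\zeta\,\nabla f)=\partial_j\operatorname{div}(\bar\zeta\nabla f)-\operatorname{div}(\bar\zeta\,\nabla\partial_jf)$ and integrate by parts. The contribution of $\beta$ to (12) becomes

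$$
\sum_j\int\beta_j\operatorname{div}(\partial_j\bar\zeta\,\nabla f)=-\int\operatorname{div}(\bar\zeta\nabla f)\operatorname{tr}\Pi+\int\bar\zeta\operatorname{tr}(\nabla^2f\,\Pi).
$$

Neither $\Pi$ nor $\Gamma$ need be differentiable at $0$. However, they now occur only through

$$
D:=\Pi+\Pi^\top+\Gamma=\Sigma(\theta)-\Sigma.
$$

Indeed, up to the stated errors, (12) equals

$$
\int\Big\{\operatorname{div}(\bar\zeta\nabla f)\big(\mathbb EN-\tfrac12\operatorname{tr}D\big)+\tfrac12\bar\zeta\operatorname{tr}(\nabla^2f\,D)\Big\}.
$$

Assumption 2.2 gives

$$
\mathbb EN=\tfrac1{6\sqrt k}T[y,y,y]+\tilde O(1/k),\qquad D=k^{-1/2}\dot\Sigma[y]+\tilde O(1/k).
$$

Substituting and integrating by parts once more gives $k^{-1/2}\int\bar\zeta P+\tilde O(Fh^{-2}/k)$, where $P$ is the polynomial

$$
P(y)=-\tfrac12T[y,y,\nabla f]+\tfrac12\operatorname{tr}\dot\Sigma[\nabla f]+\tfrac12\operatorname{tr}(\nabla^2f\,\dot\Sigma[y]).
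$$

Since $\kappa_h$ reproduces polynomials, $\int\bar\zeta P=\mathbb E\,\partial_gP(Y)$ up to a negligible error. Finally, $\mathbb EY=0$ and $\mathbb EYY^\top=\Sigma$ give $\mathbb E\,\partial_gP(Y)=c_2+O(k^{-1/2})$. ∎

### A.4 Proof of Theorem 2.4

**Under Assumption 2.3(b).** By (9) and Lemma A.3 at scale $h_0$,

$$
k\psi_k(z)=\mathbb EQ+\tilde O(Fk^{-13/12}),\qquad Q=\big[\kappa_{h_0}*(f\circ\tau-f\circ\tau^+)\big](Y).\tag{14}
$$

Let $\mathcal E$ be the event that $\operatorname{dist}(Y,\sqrt k\,\mathcal K(z))>\Lambda^4k^{-1/4}$. Work on its intersection with the event of Lemma A.1, and put $w=\nabla\ell(Y/\sqrt k;z)$. The function

$$
E(t)=\ell(t/\sqrt k;z)-k^{-1/2}w^\top t
$$

has Lipschitz constant $\eta\lesssim k^{-5/4}$ on the ball of radius $\Lambda^4k^{-1/4}$ around $Y$. For $|x|\le\Lambda h_0$, this ball contains both $\tau^+(Y+x)$ and $\tau(Y+x-k^{-1/2}w)$. By Lemma A.2(3), their distance is at most $S_\eta(Y+x-k^{-1/2}w)$. Integrating against $\kappa_{h_0}$, and writing $\tilde\phi=\kappa_{h_0}*\phi$, gives

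$$
Q=\big[f(Y)-f(Y-k^{-1/2}w)\big]+\big[\tilde\phi(Y)-\tilde\phi(Y-k^{-1/2}w)\big]+\tilde O(Fk^{-5/4}).\tag{15}
$$

We have $\phi(y)=\int_0^1\nabla f(y+s\delta(y))^\top\delta(y)\,ds$. Lemma A.2(1) therefore bounds the oscillation of $\phi$ on balls of radius $\Lambda h_0$ by $\tilde O(Fk^{-1/4}h_0^{1/2})$. Since $\int\nabla\kappa_{h_0}=0$,

$$
|\nabla\tilde\phi(y)|\lesssim Fk^{-1/4}h_0^{-1/2}=Fk^{-1/12}\qquad(|y|\le2\Lambda).\tag{16}
$$

So far we have not used $\theta^*\notin\mathcal K(z)$. Under this hypothesis, $\mathcal E$ holds w.o.p. and $w=g+k^{-1/2}HY+\tilde O(1/k)$. Expanding the cubic $f$, the first bracket in (15) has expectation

$$
a^\top g+c_1/k+\tilde O(Fk^{-3/2}).\tag{17}
$$

By (16), replacing $w$ by $g$ in the second bracket costs $\tilde O(Fk^{-13/12})$. The resulting expectation is

$$
\kappa_{h_0}*\Phi(0)-\kappa_{h_0}*\Phi(-k^{-1/2}g).\tag{18}
$$

It remains to pass from $h_0$ to $h_1$. The difference $\Psi-\Phi$ is a polynomial, so

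$$
(\kappa_h-\kappa_{2h})*\Phi=\kappa_h*(\Psi-\kappa_{2h}*\Psi).
$$

By Lemma A.3 and $\|\nabla\kappa_h\|_{L^1}\le C/h$, the gradient of this function is $\lesssim Fk^{-1/2}(h+k^{-1/4})$ for $|v|\le1/2$. Summing over dyadic $h$ from $h_0$ to $h_1/2$ gives

$$
|\nabla(\kappa_{h_0}-\kappa_{h_1})*\Phi|\lesssim Fk^{-13/24}\qquad(|v|\le1/2).
$$

Also $|\Phi|\lesssim Fk^{-1/4}$ on the unit ball, so $\|\nabla^2\kappa_{h_1}*\Phi\|\lesssim Fk^{-1/6}$ for $|v|\le1/2$. By Lemma A.4, (18) equals

$$
k^{-1/2}\,\partial_g(\kappa_{h_1}*\Phi)(0)+\tilde O(Fk^{-25/24})=c_2/k+\tilde O(Fk^{-25/24}).
$$

Add (17), divide by $k$, and take $\varepsilon$ small enough. This proves the theorem in this case.

**Under Assumption 2.3(a).** Let $\Xi=\mathbb G_k\nabla^2\ell(0;\cdot)$. The Hessians are $M$-Lipschitz. Rosenthal's inequality and a net therefore give, w.o.p. on $B$,

$$
\nabla^2N(t)=k^{-1/2}(\Xi+T[t])+\tilde O(1/k).
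$$

Since $\nabla N(0)=0$, the first-order conditions for $t=\tau(Y)$ and $t^+=\tau^+(Y)$ yield

$$
\begin{aligned}
t&=Y-k^{-1/2}\big(\Xi Y+\tfrac12T[Y,Y]\big)+\tilde O(k^{-1}),\\
t-t^+&=k^{-1/2}g+k^{-1}\big(HY-\Xi g-T[Y,g]\big)+\tilde O(k^{-3/2}).
\end{aligned}
$$

Substitute these into $f(t)-f(t^+)$. With $L=HY-\Xi g-T[Y,g]$, the result is

$$
\begin{aligned}
&a^\top g+k^{-1/2}\big(a^\top L+g^\top AY\big)\\
&\quad+k^{-1}\Big\{Y^\top AL+g^\top\big(\tfrac12A_3[Y,Y]-A\Xi Y-\tfrac12AT[Y,Y]\big)-\tfrac12g^\top Ag\Big\}+\tilde O(Fk^{-3/2}).
\end{aligned}
$$

The $k^{-1/2}$ term has mean zero. For a symmetric matrix $S$ and a vector $x$,

$$
-\mathbb E[Y^\top S\,\Xi x]=\mathbb E[\dot\ell_0^\top S\,\nabla^2\ell(0;Z)\,x]=\tfrac12\operatorname{tr}(S\dot\Sigma[x]).
$$

Using this with $(S,x)=(A,g)$ and $(I,Ag)$ shows that the expression in braces has mean $c_1+c_2$. Equation (9) finishes the proof. ∎

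### A.5 Proof of Theorem 2.5

Cramér's condition implies $\Sigma\succ0$. We use the multivariate Berry–Esseen theorem (Bentkus, 2003): a normalized sum of $k$ centered i.i.d. vectors with nonsingular covariance and finite third moment matches its Gaussian limit to within $O(k^{-1/2})$, uniformly over convex sets. Applied to slabs around the kink hyperplanes, it gives $\mathbb P(\mathcal E^c)\lesssim k^{-1/4}$.

Lemma A.2(1) gives $|Q|\lesssim Fk^{-1/2}$ w.o.p., so $\mathcal E^c$ contributes $\tilde O(Fk^{-3/4})$ to (14). On $\mathcal E$, use (15), and bound its second bracket by (16). This yields

$$
k\psi_k(z)=\mathbb E\big[(a+k^{-1/2}AY)^\top\nabla\ell(Y/\sqrt k;z)\big]+\tilde O(Fk^{-7/12}).
$$

The hyperplanes divide $B$ into a bounded number of convex cells. On each cell, $\nabla\ell(y/\sqrt k;z)$ is within $\tilde O(k^{-1/2})$ of a constant. The integrand is thus within $\tilde O(F/k)$ of an affine function of size $\tilde O(Fk^{-1/2})$. Apply the Berry–Esseen bound to the convex superlevel sets of this function within the cell, and integrate over the level. Replacing $Y$ by $G$ then costs $\tilde O(F/k)$. All constants depend on $z$ only through $M(z)$ and the number of hyperplanes. Taking $\varepsilon$ small proves the expansion.

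For almost every $G$, an initial open segment of the ray in direction $G$ lies in a single cell. Hence $G^\top\nabla\ell(G/\sqrt k;z)\to\ell_z'(G)$, and dominated convergence gives (3).

If the loss is convex and not differentiable at $\theta^*$, then $x\mapsto\ell'_z(x)+\ell_z'(-x)$ is continuous, nonnegative and not identically zero. Since $G$ is symmetric with full support, $\mathbb E\,\ell_z'(G)>0$. ∎

### A.6 Proof of Proposition 3.1

*The optimum.* For the SVM, $R$ is strongly convex. Also $\nabla R(0)=-\mathbb E[yx]\ne0$, so $\theta^*\ne0$. For quantile regression, $R$ is coercive. Its Hessian is $\int xx^\top p(x,x^\top\theta)\,dx\succ0$, where $p$ is the joint density. For the network, these properties of the optimum are assumed.

*Thin kinks and smoothness.* In each model, the kinks are the zeros of finitely many functions $\lambda_j(\theta,z)$, namely $1-yx^\top\theta$, or $y-x^\top\theta$, or $w_j^\top x+b_j$. These are affine in $\theta$ and affine in the continuous coordinates of $z$. Their gradients in those coordinates are linearly independent near $\theta^*$. We can take $M(z)$ polynomial in $|z|$.

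If $\operatorname{dist}(\theta,\mathcal K(z))\le\rho$, then some $|\lambda_j(\theta,z)|\le\rho(1+|z|)$. For a Schwartz density this event has probability $O(\rho)$, which gives Assumption 2.1.

Next, use the $\lambda_j$ as the first data coordinates, by an affine change of variables depending smoothly on $\theta$. Then $R$ and the first two moments of the gradient become integrals over fixed orthants of smooth, rapidly decreasing functions. They are therefore smooth in $\theta$, which gives Assumption 2.2.

*Cramér's condition.* Suppose it fails for every $U$ and $\xi_0$. Then the modulus of the characteristic function tends to $1$ along some sequence with $\theta_n\to\theta^*$, $|\xi_n|\to\infty$ and $\xi_n/|\xi_n|\to e$.

It suffices to find an open set of data, away from the kinks, on which $z\mapsto e^\top\nabla\ell(\theta^*;z)$ has nonzero gradient. A smooth bump of the density supported there contributes $O(1/|\xi_n|)$, by integration by parts. The remaining mass is less than $1$, which is a contradiction.

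For the SVM, use the region $yx^\top\theta^*<1$, where this function is $-ye^\top x$ plus a constant. For quantile regression, use the region $y>x^\top\theta^*$, where it is $-qe^\top x$.

For the network, linear independence implies that every set $S$ of active units occurs on a nonempty open region. On that region,

$$
e^\top\nabla_\theta n_{\theta^*}(x)=e_0+\sum_{j\in S}l_j(x),
$$

where $e_0$ is the $b_0$-coordinate of $e$, and $l_j$ is the affine function whose coefficients are $s_j$ times the coordinates of $e$ for unit $j$. If this vanished identically for all nonempty $S$, comparing $\{i\}$, $\{j\}$ and $\{i,j\}$ would give $e=0$.

So on some region it is a nonzero affine function $l$, while $n_{\theta^*}$ is affine and nonconstant. Up to constants, $e^\top\nabla\ell$ equals $(n_{\theta^*}(x)-y)\,l(x)$ for the squared loss. For the logistic loss with label $0$, it equals $\sigma(n_{\theta^*}(x))\,l(x)$. The first is nonconstant in $y$. The second is nonconstant because $1/\sigma(n_{\theta^*}(x))$ is not affine. ∎

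### A.7 Proof of Proposition 3.2

Here $R(\theta)=\frac12(\theta-q)^2+\text{const}$ and $\Sigma(\theta)=\theta(1-\theta)$, and the only kink of $\ell(\cdot;z)$ is at $z$. Assumptions 2.1 and 2.2 follow.

Since $q$ is irrational, the estimator is the order statistic $Z_{(j)}$ with $j=\lceil kq\rceil$. Adding the point $1$ changes it to $Z_{(j+1)}$ if $s_k<q$, and leaves it unchanged otherwise. Uniform order statistics satisfy

$$
\mathbb EZ_{(j)}=\frac j{k+1},\qquad\mathbb EZ_{(j)}^2=\frac{j(j+1)}{(k+1)(k+2)}.
$$

When $s_k<q$, it follows that

$$
\psi_k(1)=\frac q{k+1}-\frac{j+1}{(k+1)(k+2)}=-\frac{1-2q+s_k}{(k+1)(k+2)}.\qquad∎
$$
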